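# A short proof of the breakdown theorem for minimum *S*-divergence estimation of location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Harris, Maji, Basu and Pardo showed that, at a location model, the minimum *S*-divergence functional has asymptotic breakdown point at least 1/2. Their theorem requires the two exponents $A$ and $B$ of the divergence to be positive, together with three assumptions on the model and the contamination. We prove it by a single chain of inequalities, using only those of Hölder and Minkowski. Of the three assumptions we need just one clause: asymptotically, the $L^{1+\alpha}$ norm of the contaminating density does not exceed that of the model density. Under this condition, one application of Jensen's inequality also removes the restriction $A>0$. The normal model shows that the restriction $B>0$ cannot be removed.

*Keywords:* breakdown point; Hölder's inequality; location model; robust estimation; *S*-divergence

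## 1. Introduction

Minimum divergence estimators are valued for their resistance to outliers, and the breakdown point is the usual global measure of this resistance. The *S*-divergences of Ghosh *et al.* [3] form a two-parameter family containing the power divergences [2] and the density power divergences [1]. The main robustness result for this family is Theorem 8.2 of [3]. It gives a breakdown point of at least 1/2 at a location model, for positive exponents and under assumptions (BP1)–(BP3), recalled below.

The standard route to such results is that of Park and Basu [6]. One uses asymptotic singularity to separate the components of the contaminated density, and so bounds the limiting divergence along parameter sequences that escape to infinity. A second limit is computed along bounded sequences, and the two are compared as functions of the contamination level. The original proof of Theorem 8.2 rests on assumptions of this type and on an auxiliary minimization lemma; it appears in the supplement to [3], which we have not consulted. Roy *et al.* [8, Theorem 3.1] carried the approach of [6] to general models, and Roy *et al.* [7] treated a larger class of divergences. Both papers recover the value 1/2, for contamination within the location family, by applying Hölder's inequality to the cross term of the divergence ([8, Remark 3.4], [7, Corollary 10]). These last deductions are brief, but each only verifies a hypothesis of a general breakdown theorem, which has to be proved first.

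We use Hölder's inequality as these authors do, and we borrow two further ideas. The first is that only the cross term matters in a location model; see Maji *et al.* [5, Section 6.2]. The second is Simpson's [9] method for the Hellinger distance, which bounds the affinity below at the uncontaminated fit and above at the contaminated one. His argument is the closest to ours in spirit. It separates the mixture by subadditivity of the square root, a step that is unavailable when the exponent $A$ of the data density exceeds one. We instead restrict the integral to a ball about the fitted location and apply Hölder's inequality *before* separating the mixture. The triangle inequality in $L^{1+\alpha}$ then separates it for all exponents at once.

The contributions of this note are as follows.

1. We prove Theorem 8.2 of [3] in full. The proof needs no auxiliary lemma, no singularity assumption, no limit of the divergence and no analysis of bounded parameter sequences.
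2. We use only the norm condition in (BP3). For contaminants whose norm is at most that of the model density, the same inequalities give an explicit bias bound.
3. Under the norm condition, we extend the theorem to $A\le 0$. For $B\le 0$ we show that it fails at the normal model.

Section 2 fixes the set-up, and Section 3 contains the whole proof. Section 4, which is not needed for that proof, deals with the other values of the tuning parameters. Section 5 concludes.

Densities are taken with respect to Lebesgue measure on $\mathbb R^d$. The proofs of Theorems 3.1 and 4.1 apply unchanged to counting measure on $\mathbb Z^d$, with integer shifts.

## 2. The *S*-divergence and the contamination model

### 2.1. The minimum *S*-divergence functional

For $\alpha\ge0$ and $\lambda\in\mathbb R$, put
$$
A=1+\lambda(1-\alpha),\qquad B=\alpha-\lambda(1-\alpha),\qquad p=A+B=1+\alpha\ge 1 .
$$
When $AB\neq0$, the *S*-divergence between densities $h,f\in L^p$ is
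$$
S_{(\alpha,\lambda)}(h,f)=\frac1A\int f^{p}-\frac{p}{AB}\int h^Af^B+\frac1B\int h^{p}. \tag{1}
$$

Fix a density $f$ with $M=\int f^p<\infty$, and consider the location model $f_\theta(x)=f(x-\theta)$, $\theta\in\Theta\subseteq\mathbb R^d$. At a distribution $H$ with density $h$, the functional $T_{\alpha,\lambda}(H)$ is a minimizer of $S_{(\alpha,\lambda)}(h,f_\theta)$ over $\Theta$. As in [3], it is defined when the minimum is attained. If there are several minimizers, any one may be chosen.

### 2.2. Breakdown

Let the true density be $g=f_{\theta^g}$, with $\theta^g\in\Theta$. Given a level $\epsilon$ and contaminating densities $k_n$, let $H_n$ have density
$$
h_n=(1-\epsilon)g+\epsilon k_n ,
$$
and write $\theta_n=T_{\alpha,\lambda}(H_n)$. Breakdown occurs at level $\epsilon$ if $|\theta_n-\theta^g|\to\infty$ for some admissible sequence $\{k_n\}$. Theorem 8.2 of [3] excludes this for $\epsilon<1/2$ when $A,B>0$ and the following assumptions hold.

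- **(BP1)** $\int\min\{f_\theta,k_n\}\to0$, uniformly over bounded sets of $\theta$.
- **(BP2)** $\int\min\{g,f_{t_n}\}\to0$ whenever $|t_n|\to\infty$.
- **(BP3)** $S_{(\alpha,\lambda)}(\epsilon k_n,f_\theta)\ge S_{(\alpha,\lambda)}(\epsilon f_\theta,f_\theta)$ for all $\theta\in\Theta$ and $0<\epsilon<1$, and
$$
\limsup_{n\to\infty}\int k_n^{p}\le M. \tag{2}
$$

We shall assume only (2).

## 3. Breakdown point of the minimum *S*-divergence functional

Let $d\mu=dx/M$, and let $\|\cdot\|$ be the norm of $L^p(\mu)$. Then $\|f_\theta\|=1$ for every $\theta$, and (2) reads $\limsup\|k_n\|\le1$. For $A,B>0$, Hölder's inequality with exponents $p/A$ and $p/B$ states that, for nonnegative $u,v$ and any measurable set $E$,
$$
\int_E u^Av^B\,d\mu\le\|u\mathbf 1_E\|^A\,\|v\mathbf 1_E\|^B. \tag{3}
$$
Since $f\in L^p$, the tail norm $\tau(r)=\|f\,\mathbf 1_{\{|x|\ge r\}}\|$ decreases to zero as $r\to\infty$.

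**Theorem 3.1.** *Let $A>0$ and $B>0$, and suppose that (2) holds. Then $\{\theta_n\}$ is bounded for every $\epsilon<1/2$. In particular, under* (BP1)–(BP3), *the asymptotic breakdown point of $T_{\alpha,\lambda}$ at the location model is at least $1/2$.*

**Proof.** Take $n$ large enough that $\|k_n\|<\infty$. The first and last terms of $S_{(\alpha,\lambda)}(h_n,f_\theta)$ in (1) are finite and free of $\theta$, so $\theta_n$ maximizes $\int h_n^Af_\theta^B\,d\mu$.

Let $E_n$ be the open ball with centre $\theta_n$ and radius $r_n=|\theta_n-\theta^g|/2$, and put $\tau_n=\tau(r_n)$. Points inside $E_n$ are at distance at least $r_n$ from $\theta^g$, and points outside it are at distance at least $r_n$ from $\theta_n$. Hence $\|g\mathbf 1_{E_n}\|\le\tau_n$ and $\|f_{\theta_n}\mathbf 1_{E_n^c}\|\le\tau_n$. It follows that
$$
\begin{aligned}
(1-\epsilon)^A
&\le\int h_n^A\,g^B\,d\mu
&&\text{since } h_n\ge(1-\epsilon)g\\
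&\le\int h_n^A\,f_{\theta_n}^B\,d\mu
&&\text{since $\theta_n$ is a maximizer}\\
&\le\|h_n\mathbf 1_{E_n}\|^A+\|h_n\|^A\,\tau_n^B
&&\text{by (3) on $E_n$ and on $E_n^c$}\\
&\le\big(\tau_n+\epsilon\|k_n\|\big)^A+\big(1-\epsilon+\epsilon\|k_n\|\big)^A\,\tau_n^B
&&\text{by Minkowski's inequality.}
\end{aligned}\tag{4}
$$
If $\{\theta_n\}$ is unbounded, then $\tau_n\to0$ along a subsequence. Now (2) and (4) give $(1-\epsilon)^A\le\epsilon^A$, that is, $\epsilon\ge1/2$. ∎

Since (4) is not asymptotic, it also controls the bias.

**Corollary 3.2 (Bias bound).** *Let $A,B>0$ and $\epsilon<1/2$, and choose $R$ so large that*
$$
\big(\epsilon+\tau(R)\big)^A+\tau(R)^B<(1-\epsilon)^A .
$$
*If $H$ has density $(1-\epsilon)g+\epsilon k$, where $k$ is any density with $\int k^p\le M$, then $|T_{\alpha,\lambda}(H)-\theta^g|<2R$.*

**Proof.** Otherwise (4) would hold with $k_n=k$, $\|k\|\le1$ and $\tau_n\le\tau(R)$, contrary to the choice of $R$. ∎

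**Remark 3.1.** The value 1/2 is sharp when $\Theta$ is unbounded. Take $k_n=f_{t_n}$ with $t_n\in\Theta$ and $|t_n|\to\infty$, and let $\epsilon>1/2$. Corollary 3.2, with the roles of $g$ and $k_n$ exchanged, shows that $\theta_n-t_n$ is bounded. Thus $|\theta_n|\to\infty$.

**Remark 3.2.** Condition (2) cannot simply be deleted from Theorem 3.1. Consider the density power divergence, for which $A=1$ and $B=\alpha>0$. Let $\Theta=\mathbb R$, let $f=g$ be the $N(0,1)$ density, and let $k_n$ be the $N(n,1/n)$ density. The criterion $\int h_nf_\theta^\alpha\,dx$ tends to $\epsilon f(0)^\alpha$ along $\theta=n$. Along any bounded sequence its upper limit is at most $(1-\epsilon)M=(1-\epsilon)f(0)^\alpha/\sqrt{1+\alpha}$. So breakdown occurs once $\epsilon>1/(1+\sqrt{1+\alpha})$, a threshold below 1/2. This is the behaviour found by Huber [4] for M-estimators with a bounded loss.

## 4. On the range of the tuning parameters

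As $A+B\ge1$, at most one of the exponents is nonpositive. We take the two possibilities in turn. On the boundaries, the divergence is defined in [3] by
$$
S_{(\alpha,\lambda)}(h,f)=
\begin{cases}
\displaystyle\int f^p\log(f/h)-\frac1p\int(f^p-h^p), & A=0,\\[2mm]
\displaystyle\int h^p\log(h/f)-\frac1p\int(h^p-f^p), & B=0.
\end{cases}\tag{5}
$$

### 4.1. The case $A\le0$

Here $B\ge p$. As usual, the integrands $h^Af^B$ (for $A<0$) and $f^p\log(f/h)$ are read as $0$ where $f=0$, and as $+\infty$ where $h=0<f$.

**Theorem 4.1.** *Let $A\le0$, and suppose that (2) holds. Then $\{\theta_n\}$ is bounded for every $\epsilon<1/2$.*

**Proof.** Again take $n$ large enough that $\|k_n\|<\infty$. Put $a=p/2$ and
$$
\varphi(z)=z^{A/a}/|A|\quad\text{if }A<0,\qquad\quad \varphi(z)=-a^{-1}\log z\quad\text{if }A=0,
$$
with $\varphi(0)=+\infty$. In both cases $\varphi$ is convex and strictly decreasing.

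Let $\mathbb E_\theta$ denote expectation under the probability measure $f_\theta^p\,d\mu$, and let $Z_\theta=(h_n/f_\theta)^a$. By the Cauchy–Schwarz inequality, $\mathbb E_\theta Z_\theta=\int h_n^af_\theta^a\,d\mu$ is finite. By (1) and (5), $S_{(\alpha,\lambda)}(h_n,f_\theta)$ equals $(Mp/B)\,\mathbb E_\theta\varphi(Z_\theta)$ plus a finite term free of $\theta$. Jensen's inequality, the minimality of $\theta_n$ and the bound $Z_{\theta^g}\ge(1-\epsilon)^a$ therefore give
$$
\varphi\big(\mathbb E_{\theta_n}Z_{\theta_n}\big)\le\mathbb E_{\theta_n}\varphi(Z_{\theta_n})\le\mathbb E_{\theta^g}\varphi(Z_{\theta^g})\le\varphi\big((1-\epsilon)^a\big).
$$
Hence $(1-\epsilon)^a\le\int h_n^af_{\theta_n}^a\,d\mu$.

The last two steps of (4) are valid for any two positive exponents with sum $p$. Applying them with $(a,a)$ in place of $(A,B)$, we find that an unbounded sequence $\{\theta_n\}$ forces $(1-\epsilon)^a\le\epsilon^a$. ∎

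For comparison, the lower bound given in [8, Remark 3.3] for $A=0$, with contamination from the location family, is $\min\{e^{-1/p},1-e^{-1/p}\}$.

### 4.2. The case $B\le0$

The failure at $B=0$ in the normal model was noted in [8, Remark 3.1]. We include it along with the case $B<0$.

**Proposition 4.2.** *Let $B\le0$ and $\Theta=\mathbb R$. Let $f=g$ be the $N(0,1)$ density and $k_n$ the $N(n,1)$ density, so that (2) holds. Then $\theta_n\to\infty$ for every $\epsilon\in(0,1)$.*

**Proof.** Suppose first that $B<0$. Then $A>1$, and $\theta_n$ minimizes $J(\theta)=\int h_n^Af_\theta^B\,d\mu$. Completing the square gives
$$
\int f_s^Af_\theta^B\,d\mu=e^{c(\theta-s)^2},\qquad c=-\frac{AB}{2p}>0 .
$$
Thus $J(\theta)\ge\epsilon^Ae^{c(\theta-n)^2}$, while $J(n/2)\le e^{cn^2/4}$ by convexity of $z\mapsto z^A$. By Fatou's lemma $J$ is lower semicontinuous, so its minimum is attained. Every minimizer satisfies
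$$
(\theta_n-n)^2\le n^2/4+(A/c)\log(1/\epsilon),
$$
and so $\theta_n\to\infty$.

If $B=0$, then by (5) $\theta_n$ minimizes $\int(x-\theta)^2h_n^p\,dx$, so $\theta_n=\int xh_n^p\,dx\big/\int h_n^p\,dx$. The denominator is at most $M$. We have $h_n\ge\epsilon k_n$ everywhere and $h_n\le f$ on the negative half-line. The numerator is therefore at least
$$
\epsilon^p\int_0^\infty xk_n^p\,dx-\int_{-\infty}^0|x|f^p\,dx,
$$
which tends to infinity. ∎

## 5. Concluding remarks

For positive exponents, the breakdown theorem comes down to one comparison. The normalized cross term is at least $(1-\epsilon)^A$ at the true location, whereas under (2) it is asymptotically at most $\epsilon^A$ at locations escaping to infinity. Theorems 3.1 and 4.1 and Proposition 4.2 also settle the range of tuning parameters. The functional has breakdown point at least 1/2 at every location model with $f\in L^{1+\alpha}$, against all contamination satisfying (2), if and only if $B>0$.

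The argument uses the constancy of $\int f_\theta^{1+\alpha}$ in $\theta$. It does not replace the results of [7, 8] for models with a scale parameter.
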